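# A Randomized Fully Polynomial Approximation Scheme for Minimum Cost Feedback Selection in Structured Systems of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of choosing a cheapest set of feedback links, with nonnegative costs, that leaves a structured system without structurally fixed modes. Moothedath, Chaporkar and Belur treated systems in which the directed acyclic graph (DAG) of strongly connected components of the state digraph is a line graph. They obtained an optimal solution when the state bipartite graph has a perfect matching, and a 2-optimal solution otherwise. We replace the factor 2 by $1+\varepsilon$ and the line graph by any DAG of bounded width. For these systems, with no matching assumption, we give a randomized fully polynomial approximation scheme. When the costs are polynomially bounded integers, we give an exact randomized polynomial time algorithm. We also give two deterministic algorithms for arbitrary nonnegative costs: an exact polynomial time algorithm for bounded width systems with a perfect matching, and a polynomial time approximation scheme for all line graph systems.

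## I. Introduction

Let $\bar A\in\{0,\star\}^{n\times n}$, $\bar B\in\{0,\star\}^{n\times m}$ and $\bar C\in\{0,\star\}^{p\times n}$. The *structured system* $(\bar A,\bar B,\bar C)$ stands for all systems $\dot x=Ax+Bu$, $y=Cx$ whose real matrices vanish wherever these patterns have a zero. Each such triple $(A,B,C)$ is a *numerical realization*. A pattern $\bar K\in\{0,\star\}^{m\times p}$ likewise specifies a set $[K]$ of real gain matrices. Feeding output $j$ to input $i$ costs $P_{ij}$, which throughout is a nonnegative rational number or $\infty$. We write $P(\bar K)=\sum_{\bar K_{ij}=\star}P_{ij}$.

**Definition 1.** The closed-loop system $(\bar A,\bar B,\bar C,\bar K)$ has *no structurally fixed modes* (SFMs) if, for some numerical realization, the matrices $A+BKC$ with $K\in[K]$ have no eigenvalue common to all of them.

This is the standard structural criterion for arbitrary pole placement.

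**Problem 1.** Given $(\bar A,\bar B,\bar C)$ and $P$, minimize $P(\bar K)$ over the patterns $\bar K$ for which the closed-loop system has no SFMs.

We denote the optimum by $p^\star$ and assume that it is finite, which can be tested in polynomial time.

Moothedath, Chaporkar and Belur [1] proved a logarithmic inapproximability bound for Problem 1. They then considered systems in which the DAG of strongly connected components (SCCs) of the state digraph is a *line graph*, that is, a directed path. Their Theorem 2 gives an optimal solution for such systems if the state bipartite graph has a perfect matching, and a solution of cost at most $2p^\star$ if it does not. We improve both the ratio and the class of systems in that theorem.

An *antichain* of the DAG is a set of SCCs none of which reaches another. Let $N$ be the number of antichains, including the empty one, and let the *width* $w$ be the largest size of an antichain. If there are $\ell$ SCCs, then
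$$2^w\le N\le(\ell/w+1)^w,$$
where the upper bound follows from Dilworth's partition into $w$ chains. A line graph has $w=1$ and $N=\ell+1$. Our main result is the following (see Section IV).

**Theorem 1.** *Consider any structured system, with or without a perfect matching, whose DAG of SCCs has $N$ antichains. There are randomized algorithms that always return a feasible pattern $\bar K$ and have the following guarantees with probability at least $1-2^{-n}$.*

*(i) If the finite costs lie in $\{0,1,\dots,W\}$, then $P(\bar K)=p^\star$. The running time is $N^5\,\mathrm{poly}(n,m,p,W)$.*

*(ii) For arbitrary nonnegative costs and $\varepsilon>0$, $P(\bar K)\le(1+\varepsilon)p^\star$. The running time is $N^5$ times a polynomial in the input length and $1/\varepsilon$.*

The factor $N^5$ is polynomial for every fixed width, and in particular for line graphs. Each part of [1, Theorem 2] can also be improved without randomization (see Sections IV and V).

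**Theorem 2.** *For arbitrary nonnegative costs, there are deterministic algorithms with the following guarantees.*

*(i) If the state bipartite graph has a perfect matching, an optimal solution is found in time $N^4$ times a polynomial in the input length.*

*(ii) If $w=1$, with or without a perfect matching, then for every integer $h\ge1$ a solution of cost at most $(1+1/h)p^\star$ is found in time $(n+m+p)^{O(h)}$ times a polynomial in the input length.*

Section II fixes notation and reviews earlier work. Section III explains why a restriction on the width is needed. Section IV proves Theorem 1 and Theorem 2(i), and Section V proves Theorem 2(ii). Section VI works through an example, and Section VII lists open questions.

## II. Preliminaries, Existing Results and Related Work

### A. Preliminaries and Existing Results

The state digraph $\mathcal D(\bar A)$ has an edge $x_j\to x_i$ when $\bar A_{ij}=\star$. The state bipartite graph joins row $i$ to column $j$ in the same case. It has a perfect matching exactly when vertex-disjoint cycles of $\mathcal D(\bar A)$ cover all states.

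A *link* is a pair $e=(y_j,u_i)$ with finite cost $P_e=P_{ij}$. Let $E$ be the set of links and $q=|E|$. We identify patterns of finite cost with sets $F\subseteq E$. The closed-loop digraph $\mathcal D(F)$ extends $\mathcal D(\bar A)$ by the input and output vertices, the edges $u_j\to x_i$ for $\bar B_{ij}=\star$, the edges $x_j\to y_i$ for $\bar C_{ij}=\star$, and the links of $F$. We call $F$ *feasible* if it leaves no SFMs.

**Proposition 1** ([2, Theorem 4]). *A set $F$ is feasible if and only if*

*a) every state lies in an SCC of $\mathcal D(F)$ that contains a link, and*

*b) some family of vertex-disjoint cycles of $\mathcal D(F)$ covers all states.*

Both conditions can be checked in polynomial time, the second by bipartite matching.

We reserve the word *component* for an SCC of $\mathcal D(\bar A)$. Let $Q$ be the set of components, and write $c\prec c'$ if $c\ne c'$ and $c$ reaches $c'$. An *ideal* is a subset of $Q$ that contains all predecessors of its members. Ideals correspond to antichains through their maximal elements, so there are $N$ of them. They can be listed in time $N\,\mathrm{poly}(n)$ by adding one component at a time.

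For a link $e=(y,u)$, let $\alpha(e)$ be the set of components reachable from $u$ in $\mathcal D(\emptyset)$. Let $\beta(e)$ be the set of components that reach $y$ in $\mathcal D(\emptyset)$. Thus $\alpha(e)$ is closed under successors and depends only on $u$, while $\beta(e)$ is an ideal and depends only on $y$. A link for which either set is empty lies on no cycle, and we discard it. We put $\alpha(F)=\bigcup_{e\in F}\alpha(e)$, and similarly for $\beta(F)$.

Let $H(F)$ be the digraph on $Q$ with

- an *order arc* $c\to c'$ whenever $c\prec c'$, and
- a *link arc* $c\to c'$ whenever $c\in\beta(e)$ and $c'\in\alpha(e)$ for some $e\in F$, loops included.

Every arc of $H(F)$ is realized by a walk in $\mathcal D(F)$, which passes through $e$ in the case of a link arc. Conversely, a walk between states in $\mathcal D(F)$ projects to a walk in $H(F)$ with one link arc for each use of a link. The order arcs are acyclic. Hence *condition a) holds if and only if every component lies on a closed walk of positive length in $H(F)$.*

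We also need the Schwartz–Zippel lemma.

**Proposition 2** ([3]). *A nonzero integer polynomial of total degree at most $d$ vanishes with probability at most $d/\Gamma$ when its variables are drawn independently and uniformly from $\{1,\dots,\Gamma\}$.*

### B. Related Work

Fixed modes were introduced by Wang and Davison [4], and their structural version by Sezer and Šiljak [5]. Problem 1 is NP-hard [6]. Minimum cost design for a strongly connected state digraph is treated in [7].

The closest work is [1]. Its factor 2 comes from optimizing conditions a) and b) separately and taking the union of the two solutions. Joshi, Moothedath and Chaporkar [8] later studied dedicated inputs and outputs. Their algorithms assume a perfect matching, and they include a logarithmic approximation for back-edge feedback and an exact algorithm for hierarchical networks. We are not aware of an earlier ratio below 2 for general line graph systems.

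Several of our tools come from other areas. Reading a minimum matching weight from the lowest power in a randomly evaluated determinant is classical [9]. Cancellation has been used to enforce connectivity by Björklund [10] and by Cygan et al. [11]. Inclusion–exclusion over source SCCs comes from the enumeration of digraphs by Liskovets and Robinson; see [12]. Dynamic programming over ear decompositions is used in [13] to find minimum strongly connected spanning subgraphs in exponential time. Section V adapts the method of Traub and Vygen [14], Zenklusen [15], and Nägele and Zenklusen [16], which guesses the edges in the small cuts of a chain and solves linear programs between those cuts.

Our contributions are as follows.

- We decompose Problem 1 along chains of ideals so that different pieces never compete for an input or an output.
- We give a determinant recursion that optimizes conditions a) and b) together. For bounded width it yields a randomized fully polynomial approximation scheme, and a randomized exact polynomial time algorithm for polynomially bounded integer costs.
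- We solve Problem 1 in deterministic polynomial time for bounded width systems with a perfect matching.
- We give a deterministic polynomial time approximation scheme for line graph systems.

## III. Hardness Results

The following observation is a routine variant of the set cover reduction in [1]. We include it only to mark the limits of Theorems 1 and 2. It uses two known facts. Set cover is NP-hard to approximate within any constant factor [17]. Under the Exponential Time Hypothesis (ETH), minimum dominating set on $n$ vertices cannot be solved in time $2^{o(n)}$ [18, Chapter 14].

**Proposition 3.** *The following hold even for systems with a perfect matching and costs in $\{1,\infty\}$.*

*(i) Let $\mathcal P$ be a class of partial orders that is closed under induced suborders and has unbounded width. Unless $\mathrm P=\mathrm{NP}$, Problem 1 restricted to $(Q,\prec)\in\mathcal P$ has no polynomial time constant factor approximation.*

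*(ii) Under ETH, Problem 1 cannot be solved exactly in time $N^{o(1)}\mathrm{poly}(n,m,p)$.*

*For randomized algorithms the same conclusions hold under $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and randomized ETH, respectively.*

*Proof.* Given sets $S_1,\dots,S_r\subseteq\{1,\dots,n\}$, let $\bar A$ have $\star$ exactly on its diagonal. Let $u_j$ actuate, and $y_j$ sense, the states indexed by $S_j$. Put $P_{jj}=1$ and make all other costs infinite. Condition b) always holds. State $x_i$ satisfies a) exactly when some chosen link $(y_j,u_j)$ has $i\in S_j$. Feasible link sets are therefore the same as set covers.

Here $Q$ is an antichain, and $\mathcal P$ contains antichains of every size. This proves (i). For (ii), take the sets to be the closed neighborhoods of a graph, and note that $N=2^n$. ∎

## IV. Bounded Width Systems

The arguments of this section are valid for every DAG. The width affects only the running time. We first reduce Problem 1 to problems on blocks, and then give two ways of solving those.

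### A. Decomposition into Blocks

A *block* is a pair of ideals $L\subsetneq R$. For a block we write $S=R\setminus L$ and
$$E(L,R)=\{e\in E:\ \alpha(e)\cap L=\emptyset,\ \ \beta(e)\subseteq R,\ \ \alpha(e)\cap S\ne\emptyset,\ \ \beta(e)\cap S\neq\emptyset\}.$$

For $T\subseteq Q$, call $M\subseteq E$ a *cycle set for $T$* if $\mathcal D(M)$ has a family of vertex-disjoint cycles whose states are exactly the states of $T$ and whose links are exactly $M$.

**Definition 2.** A set $F\subseteq E(L,R)$ is a *block solution* if

- (B1) no arc of the induced digraph $H(F)[S]$ joins two different SCCs of that digraph,
- (B2) $S\subseteq\alpha(F)$, and
- (B3) $F$ contains a cycle set for $S$.

It is *strong* if, in addition, $H(F)[S]$ is strongly connected.

If $F\subseteq E(L,R)$ is nonempty and $H(F)[S]$ is strongly connected, then (B1) and (B2) hold automatically. Indeed, $\alpha(F)\cap S$ is nonempty and no arc of $H(F)[S]$ leaves it.

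**Lemma 1.** *(i) Let $\emptyset=J_0\subsetneq\dots\subsetneq J_r=Q$ be ideals, and let $F_i$ be a block solution for $(J_{i-1},J_i)$. Then $\bigcup_iF_i$ is feasible.*

*(ii) Every feasible set contains pairwise disjoint strong solutions for the blocks of some such chain.*

*Proof.* (i) Put $S_i=J_i\setminus J_{i-1}$ and let $c\in S_i$. By (B2), $c\in\alpha(e)$ for some $e\in F_i$. Choose $c'\in\beta(e)\cap S_i$. By (B1), the arc $c'\to c$ lies on a closed walk. This proves condition a).

For b), take the cycle family given by (B3) in each block. Different families have no common state. An input used by the $i$th family is entered through a link $e\in E(J_{i-1},J_i)$, so $i$ is the least index with $\alpha(e)\cap J_i\ne\emptyset$. Since $\alpha(e)$ depends only on the input, no other family uses that input. In the same way, an output used by the $i$th family determines $i$ as the least index with $\beta(e)\subseteq J_i$. The families are therefore vertex-disjoint, and together they cover all states.

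(ii) Let $F$ be feasible. List the SCCs $S_1,\dots,S_r$ of $H(F)$ in topological order. Then each $J_i=S_1\cup\dots\cup S_i$ is an ideal. Let $F_i$ consist of the links $e\in F$ for which both $\alpha(e)$ and $\beta(e)$ meet $S_i$. For such a link, a member of $\alpha(e)\cap J_{i-1}$ or of $\beta(e)\setminus J_i$ would give an arc against the topological order. Hence $F_i\subseteq E(J_{i-1},J_i)$. As in part (i), a link then determines its index $i$, so the $F_i$ are disjoint.

The digraph $H(F_i)[S_i]=H(F)[S_i]$ is strongly connected. By condition a) it contains a link arc, so $F_i\neq\emptyset$.

Finally, take a cycle family as in condition b). Each of its cycles has all its states in a single $S_i$, and its links then belong to $F_i$. The cycles that meet $S_i$ establish (B3) for $F_i$. ∎

A *block routine* returns, for each block, either a block solution $F(L,R)$ or nothing. If the block has a strong solution, the routine must return a block solution that costs no more than any strong solution. We assign cost $\infty$ when it returns nothing.

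> **Algorithm 1: Combining blocks**
>
> 1. List the ideals by increasing size, and set $\mathrm{val}(\emptyset)=0$.
> 2. For each ideal $R\neq\emptyset$, set $\mathrm{val}(R)=\min_{L\subsetneq R}\{\mathrm{val}(L)+P(F(L,R))\}$, where $L$ ranges over ideals.
> 3. Trace the minimizers back from $Q$, and return the union of the corresponding block solutions.

**Lemma 2.** *With any block routine, Algorithm 1 returns an optimal solution. It uses at most $N^2$ calls to the routine.*

*Proof.* By Lemma 1(ii), $\mathrm{val}(Q)\le p^\star$. The output costs at most $\mathrm{val}(Q)$, and it is feasible by Lemma 1(i). There are at most $N^2$ blocks. ∎

### B. Systems without a Matching Assumption

We construct a polynomial whose monomials describe the block solutions. A determinant enforces (B3), a signed sum over ideals enforces (B1), and a second signed sum enforces (B2).

Let $A,B,C$ carry distinct indeterminates in their $\star$ positions. Give each link $e$ two further indeterminates. The first, $\kappa_e$, records that $e$ is used in the cycle family. The second, $\eta_e$, records that it is bought for connectivity. Write $\kappa^M=\prod_{e\in M}\kappa_e$ and $\eta^Z=\prod_{e\in Z}\eta_e$.

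For $\mathcal E\subseteq E$, let $K_{\mathcal E}$ have $(i,j)$ entry $\kappa_e$ if $e=(y_j,u_i)\in\mathcal E$, and zero otherwise. For $T\subseteq Q$, let $A_T,B_T,C_T$ be the restrictions of $A,B,C$ to the states of $T$. Define
$$\Delta(T,\mathcal E)=\det(A_T+B_TK_{\mathcal E}C_T),\qquad \Delta(\emptyset,\mathcal E)=1 .$$
The next lemma is the usual cycle expansion of a determinant.

**Lemma 3.** *We have $\Delta(T,\mathcal E)=\sum_{M\subseteq\mathcal E}\delta_M(T)\,\kappa^M$. Here $\delta_M(T)$ is a multilinear polynomial in the entries of $A,B,C$, with coefficients in $\{0,\pm1\}$, that does not depend on $\mathcal E$. It is nonzero exactly when $M$ is a cycle set for $T$.*

*Proof.* Taking a Schur complement gives
$$\Delta(T,\mathcal E)=(-1)^{m+p}\det\begin{pmatrix}A_T&B_T&0\\0&-I_m&K_{\mathcal E}\\C_T&0&-I_p\end{pmatrix}.$$
The nonzero terms in the permutation expansion correspond to the families of vertex-disjoint cycles in $\mathcal D(\mathcal E)$ whose states are exactly those of $T$. Unused inputs and outputs are fixed points of the permutation. Each edge has its own indeterminate, so different families give different monomials. Grouping the families by their link sets proves the lemma. ∎

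Fix a block $(L,R)$ and a set $\mathcal E\subseteq E(L,R)$. For ideals $L\subseteq J\subseteq I\subseteq R$, put
$$\mathcal E_I=\{e\in\mathcal E:\alpha(e)\cap I\ne\emptyset,\ \beta(e)\subseteq I\},\qquad 
\mathcal E_{J,I}=\{e\in\mathcal E_I:\alpha(e)\cap J=\emptyset\}.$$
Then $\mathcal E_L=\emptyset$ and $\mathcal E_R=\mathcal E$. The sets $\mathcal E_J$ and $\mathcal E_{J,I}$ are disjoint subsets of $\mathcal E_I$.

For a link set $F$, let $\mu_F(I)=(-1)^k$ if $H(F)[I\setminus L]$ has $k$ SCCs and no arc between different SCCs. Let $\mu_F(I)=0$ if there is such an arc. In particular, $\mu_F(L)=1$. Define
$$\Phi_{\mathcal E}(I)=\sum_{M,Z\subseteq\mathcal E_I}\mu_{M\cup Z}(I)\,\delta_M(I\setminus L)\,\kappa^M\eta^Z. \tag{1}$$
This sum has exponentially many terms, but it satisfies a short recursion.

**Lemma 4.** *We have $\Phi_{\mathcal E}(L)=1$. For every ideal $I$ with $L\subsetneq I\subseteq R$,*
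$$\Phi_{\mathcal E}(I)=-\sum_{\substack{J\text{ ideal}\\ L\subseteq J\subsetneq I}}\Phi_{\mathcal E}(J)\;\Delta(I\setminus J,\mathcal E_{J,I})\prod_{e\in\mathcal E_{J,I}}(1+\eta_e). \tag{2}$$

*Proof.* The first claim is immediate. The summand in (2), taken at $J=I$, equals $\Phi_{\mathcal E}(I)$. We must therefore show that the summands for $L\subseteq J\subseteq I$ add up to zero. Each is multilinear in the variables $\kappa_e,\eta_e$ with $e\in\mathcal E_I$. Fix $M,Z\subseteq\mathcal E_I$, put $F=M\cup Z$, and consider the coefficient of $\kappa^M\eta^Z$.

*Step 1: the ideals that contribute.* Call $J$ *closed* if $H(F)$ has no arc from $I\setminus J$ to $J\setminus L$. No order arc enters an ideal. A link $e\in\mathcal E_I$ gives such an arc exactly when $\alpha(e)\cap J\ne\emptyset$ and $\beta(e)\not\subseteq J$. Hence $J$ is closed if and only if $F\subseteq\mathcal E_J\cup\mathcal E_{J,I}$. The summand for $J$ involves no other links, so it contributes zero unless $J$ is closed.

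*Step 2: the contribution of a closed ideal.* Consider the matrix defining $\Delta(I\setminus L,\mathcal E_J\cup\mathcal E_{J,I})$. By Step 1, its entries with row in $J\setminus L$ and column in $I\setminus J$ vanish. Links of $\mathcal E_{J,I}$ do not occur in the rows of $J\setminus L$, and links of $\mathcal E_J$ do not occur in the columns of $I\setminus J$. The matrix is block triangular, and
$$\Delta(I\setminus L,\mathcal E_J\cup\mathcal E_{J,I})=\Delta(J\setminus L,\mathcal E_J)\,\Delta(I\setminus J,\mathcal E_{J,I}).$$
For closed $J$, comparing coefficients of $\kappa^M$ gives
$$\delta_M(I\setminus L)=\delta_{M\cap\mathcal E_J}(J\setminus L)\;\delta_{M\cap\mathcal E_{J,I}}(I\setminus J).$$
Also $\mu_{F\cap\mathcal E_J}(J)=\mu_F(J)$, because links of $\mathcal E_{J,I}$ give no arc with head in $J$. A closed ideal $J$ thus contributes $\mu_F(J)\,\delta_M(I\setminus L)$.

*Step 3: cancellation.* Call an SCC of $H(F)[I\setminus L]$ a *source* if no arc of that digraph enters it. There are $s\ge1$ sources. An ideal $J$ is closed and has $\mu_F(J)\ne0$ exactly when $J\setminus L$ is a union of sources. Conversely, the union of $L$ with any collection of sources is an ideal, because $I$ and $L$ are ideals and $H(F)$ contains all order arcs. Therefore
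$$\sum_{J\text{ closed}}\mu_F(J)=\sum_{k=0}^s\binom sk(-1)^k=0 .$$
The coefficient of $\kappa^M\eta^Z$ vanishes, as required. ∎

Let $S_{\min}$ be the set of minimal elements of $S$. For $X\subseteq S_{\min}$, put $\mathcal E(X)=\{e\in\mathcal E:\alpha(e)\cap X=\emptyset\}$, and define
$$\Psi_{\mathcal E}=\sum_{X\subseteq S_{\min}}(-1)^{|X|}\,\Phi_{\mathcal E(X)}(R). \tag{3}$$
For integer costs, let $\Psi_{\mathcal E}(t)$ result from the substitutions $\kappa_e\mapsto\kappa_et^{P_e}$ and $\eta_e\mapsto\eta_et^{P_e}$. Let $g(\mathcal E)$ be the least exponent of $t$ that has a nonzero coefficient, with $g(\mathcal E)=\infty$ for the zero polynomial.

**Lemma 5.** *The number $g(\mathcal E)$ is the minimum cost of a block solution contained in $\mathcal E$, or $\infty$ if there is none.*

*Proof.* Let $M,Z\subseteq\mathcal E$ and $F=M\cup Z$. By (1) and (3), the coefficient of $\kappa^M\eta^Z$ in $\Psi_{\mathcal E}$ is
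$$\mu_F(R)\;\delta_M(S)\sum_{X\subseteq S_{\min}\setminus\alpha(F)}(-1)^{|X|}.$$
The first factor is nonzero exactly when (B1) holds. The second is nonzero exactly when $M$ is a cycle set for $S$. The last factor is 1 if $S_{\min}\subseteq\alpha(F)$ and 0 otherwise. Since $\alpha(F)$ is closed under successors, this inclusion is equivalent to (B2).

Every surviving pair $(M,Z)$ therefore gives a block solution $F$, and its exponent of $t$ is $P(M)+P(Z)\ge P(F)$. Conversely, if a block solution $F\subseteq\mathcal E$ contains the cycle set $M$, then $(M,F\setminus M)$ survives with exponent $P(F)$. Different pairs cannot cancel, because their monomials $\kappa^M\eta^Z$ differ. ∎

> **Algorithm 2: Randomized block routine for integer costs**
>
> Put $\Gamma=2^nN^2(q+1)(3n+q)$. To *test* a set $\mathcal E$, give every indeterminate except $t$ a fresh random value in $\{1,\dots,\Gamma\}$. Compute $\Psi_{\mathcal E}(t)\in\mathbb Z[t]$ from (2) and (3), and report its least exponent, or $\infty$ if it is zero.
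>
> 1. Set $\mathcal E=E(L,R)$, and let $g_0$ be the result of testing $\mathcal E$. If $g_0=\infty$, return nothing.
> 2. For each $e\in E(L,R)$ in turn, delete $e$ from $\mathcal E$ if the test of $\mathcal E\setminus\{e\}$ reports $g_0$.
> 3. Return $\mathcal E$.

*Proof of Theorem 1(i).* Run Algorithm 1 with Algorithm 2 as its routine. If this does not produce a feasible set, return $E$. The output is thus always feasible.

Each coefficient of $\Psi_{\mathcal E}(t)$ has total degree at most $3n+q$ in the other indeterminates. A test fails to report $g(\mathcal E)$ only if the lowest nonzero coefficient evaluates to zero. By Proposition 2 this has probability at most $(3n+q)/\Gamma$. There are at most $N^2(q+1)$ tests, so all are correct with probability at least $1-2^{-n}$.

Suppose that they are. By Lemma 5, $g_0$ is the minimum cost of a block solution, and the final set $\mathcal E$ contains a block solution $F$ of that cost. A link $e\in\mathcal E\setminus F$ would have been deleted, since the set tested at its turn still contained $F$. Hence $\mathcal E=F$. Algorithm 2 therefore acts as a block routine, and Lemma 2 gives optimality.

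For the running time, note that $S_{\min}$ is an antichain, so (3) has at most $N$ terms. Each is computed from at most $N^2$ summands of (2). All polynomials $\Phi$ and $\Delta$ that occur have degree at most $2qW$ in $t$. By (1) and Lemma 3, they are multilinear in the other indeterminates, with coefficients in $\{0,\pm1\}$. Since $\log\Gamma$ is polynomial, their evaluated coefficients have polynomially many bits. The determinants can be computed in time $\mathrm{poly}(n,m,p,W)$ by evaluation and interpolation in $t$. One test thus takes time $N^3\mathrm{poly}(n,m,p,W)$, and the stated bound follows. ∎

*Proof of Theorem 1(ii).* We use standard cost rounding. Let $\tau$ be the least link cost such that the links of cost at most $\tau$ form a feasible set. Feasibility is preserved when links are added, so $\tau\le p^\star\le q\tau$. If $\tau=0$, return the links of cost zero.

Otherwise, delete the links that cost more than $q\tau$. No optimal solution $F^\star$ uses them. Put $\theta=\varepsilon\tau/q$ and $P'_e=\lceil P_e/\theta\rceil$, so that $P'_e\le\lceil q^2/\varepsilon\rceil$. Apply part (i) to the costs $P'$. If its output $F$ is optimal for $P'$, then
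$$P(F)\le\theta P'(F)\le\theta P'(F^\star)\le p^\star+q\theta\le(1+\varepsilon)p^\star. \qquad ∎$$

### C. Systems with a Perfect Matching

Suppose that the state bipartite graph has a perfect matching. Every cycle of $\mathcal D(\bar A)$ stays within one component, so the empty set is a cycle set for every $S$. The strong solutions of a block are then exactly the nonempty sets $F\subseteq E(L,R)$ for which $H(F)[S]$ is strongly connected. We find a cheapest one by building an ear decomposition, remembering only which components reach, and are reached from, the links bought so far.

Write $\alpha_S=\alpha\cap S$ and $\beta_S=\beta\cap S$. Form a search digraph with nodes $(U^+,U^-,c,d)$, where $c,d\in S$ and each of $S\setminus U^+$ and $U^-$ is the intersection of $S$ with an ideal. Here $U^+,U^-\subseteq S$, so there are at most $N^2\ell^2$ nodes. The component $c$ is the current end of an ear, and $d$ is its destination. There are two kinds of moves.

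- *Purchase.* For $e\in E(L,R)$ with $c\in\beta_S(e)$, and for $c'\in\alpha_S(e)$, move to $(U^+\cup\alpha_S(e),\,U^-\cup\beta_S(e),\,c',\,d)$ at cost $P_e$.
- *New ear.* If $c=d$, move at no cost to $(U^+,U^-,c',d')$ for any $c'\in U^+$ and $d'\in U^-$.

A *complete walk* starts at a node $(\emptyset,\emptyset,d,d)$ and ends at a node $(S,S,d',d')$.

**Lemma 6.** *The links purchased along a complete walk form a strong solution. Conversely, every strong solution $F$ is purchased along some complete walk of cost $P(F)$.*

*Proof.* Let $G(F)$ be the digraph on $S\cup F$ with the order arcs inside $S$, the arcs $c\to e$ for $c\in\beta_S(e)$, and the arcs $e\to c$ for $c\in\alpha_S(e)$. Every link has an entering and a leaving arc. So $G(F)$ is strongly connected exactly when $H(F)[S]$ is.

Along a walk, let $F$ be the set purchased so far. Clearly $U^+=\alpha_S(F)$ and $U^-=\beta_S(F)$. We claim that $c$, $d$ and all of $F$ lie in one SCC once an extra arc $c\to d$ is added to $G(F)$. This holds at the start. A purchase replaces the extra arc by the walk $c\to e\to c'\to d$, which preserves the claim. Before a new ear the extra arc is a loop, so $F$ lies in one SCC of $G(F)$. The new ear adds a walk $f\to c'\to d'\to f'$ with $f,f'\in F$, which again preserves the claim.

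At the end, $F$ is nonempty and lies in one SCC of $G(F)$. Every member of $S$ has an arc from a link and an arc to a link. Hence $G(F)$ is strongly connected.

Conversely, let $F$ be strong. Write $e\Rightarrow f$ if $\alpha_S(e)\cap\beta_S(f)\neq\emptyset$. Since $\alpha_S(e)$ is closed under order arcs, this relation is a strongly connected digraph on $F$. It contains a cycle $e_1\Rightarrow\dots\Rightarrow e_k\Rightarrow e_1$, possibly a loop. Start with $d\in\alpha_S(e_k)\cap\beta_S(e_1)$. Purchase $e_1,\dots,e_k$, moving through components that witness the successive relations and ending with $c=d$.

While links remain, there is a sequence $f\Rightarrow e_1\Rightarrow\dots\Rightarrow e_k\Rightarrow f'$ in which $f,f'$ are already purchased and the $e_i$ are distinct and new. Open an ear with $c'\in\alpha_S(f)\cap\beta_S(e_1)$ and $d'\in\alpha_S(e_k)\cap\beta_S(f')$, and purchase these links in the same way. Each link is bought once. At the end $U^+=U^-=S$, because both sets are nonempty, no arc of $H(F)[S]$ leaves $\alpha_S(F)$, and none enters $\beta_S(F)$. ∎

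*Proof of Theorem 2(i).* By Lemma 6, a shortest complete walk gives a cheapest strong solution, if one exists. Dijkstra's algorithm therefore provides a block routine with running time $N^2$ times a polynomial in the input length. Now apply Lemma 2. ∎

## V. Line Graph Systems

In this section $w=1$, so the components form a chain $c_1\prec\dots\prec c_\ell$. This includes line graphs and the DAGs with a spanning path considered in [1, Remark 1]. Fix an integer $h\ge1$.

Delete the inputs that actuate no state and the outputs that sense no state. Let $a(u)$ be the least index of a component actuated by $u$, and let $b(y)$ be the greatest index of a component sensed by $y$. A link $(y,u)$ *covers* $k$ if $a(u)\le k\le b(y)$.

As observed in [1], condition a) says that every $k\in\{1,\dots,\ell\}$ is covered. Indeed, a link covering $k$ gives a loop at $c_k$ in $H(F)$. If no link of $F$ covers $k$, then every arc whose tail has index at least $k$ has a head of index greater than $k$, so no walk returns to $c_k$.

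Let $\mathcal G$ be $\mathcal D(E)$ with a loop added at every input and output. Edges other than links cost zero. A *cycle cover* of $\mathcal G$ is a set of edges in which every vertex has one entering and one leaving edge. Condition b) holds for $F$ exactly when some cycle cover has all its links in $F$.

Put $V_0=\emptyset$, let $V_{\ell+1}$ be the whole vertex set, and for $1\le k\le\ell$ put
$$V_k=\{\text{states of }c_1,\dots,c_{k-1}\}\cup\{u:a(u)\le k\}\cup\{y:b(y)<k\}.$$
These sets are nested. By the definitions of $a$ and $b$, no edge coming from $\bar A$, $\bar B$ or $\bar C$ enters $V_k$. Thus *the edges entering $V_k$ are exactly the links that cover $k$.* An edge *crosses* $k$ if exactly one of its ends lies in $V_k$. A cycle cover has equally many edges entering and leaving $V_k$.

Where an optimal cycle cover enters $V_k$ at most $h$ times, we shall guess its crossing edges. At the other indices we require a fractional cycle cover to enter $V_k$ with weight at least $h$. Those indices can then be covered for a $1/h$ fraction of its cost.

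Let $k<k'$, and let $T$ and $T'$ be sets of edges crossing $k$ and $k'$, respectively. Put $Y=V_{k'}\setminus V_k$. The linear program $\mathrm{LP}(k,T,k',T')$ has a variable $z_e\in[0,1]$ for every edge of $\mathcal G$. It minimizes $\sum P_ez_e$, summed over the edges with head in $Y$, subject to the following constraints.

- (C1) At each vertex of $Y$, the entering values sum to 1 and the leaving values sum to 1.
- (C2) On the edges crossing $k$, $z$ is the indicator vector of $T$. On the edges crossing $k'$, it is the indicator vector of $T'$.
- (C3) For each $j$ with $k<j<k'$, the values of the links covering $j$ sum to at least $h$.

> **Algorithm 3: Deterministic approximation scheme for $w=1$**
>
> 1. Create a node $(k,T,r)$ for all $0\le k\le\ell+1$, all $0\le r\le\ell$, and all sets $T$ of at most $2h$ edges crossing $k$. Delete the node if $1\le k\le\ell$, $T=\emptyset$ and $r<k$.
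> 2. Whenever $k<k'$ and $\mathrm{LP}(k,T,k',T')$ is feasible with optimum $v$, add the following arcs between existing nodes:
>    - an arc of length $v$ from $(k,T,r)$ to $(k',T',r)$;
>    - for each link $e=(y,u)$ covering $k'$, an arc of length $v+P_e$ from $(k,T,r)$ to $(k',T',b(y))$. This arc *buys* $e$.
> 3. Find a shortest path from $(0,\emptyset,0)$ to a node with first coordinate $\ell+1$. Let its nodes be $(k_i,T_i,r_i)$ for $0\le i\le s$, and let $Z$ be the set of links it buys.
> 4. Find a cheapest cycle cover $M$ containing $\bigcup_iT_i$.
> 5. Find a cheapest link set $Z'$ covering $\{1,\dots,\ell\}\setminus\{k_0,\dots,k_s\}$.
> 6. Return the links of $M\cup Z\cup Z'$.

**Lemma 7.** *The path in Step 3 exists and has length at most $p^\star$.*

*Proof.* Let $F^\star$ be optimal, let $M^\star$ be a cycle cover with all its links in $F^\star$, and put $Z^\star=F^\star\setminus M^\star$. Call $k$ *light* if at most $h$ edges of $M^\star$ enter $V_k$. The indices $0$ and $\ell+1$ are light.

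Visit the light indices in order, taking as $T$ the at most $2h$ crossing edges of $M^\star$. The indicator vector of $M^\star$ is feasible for each program between consecutive light indices. The optima of these programs therefore sum to at most $P(M^\star)$.

Buy a link only when the next light index $k'\le\ell$ has no crossing edge of $M^\star$ and the current $r$ is less than $k'$. In that case some link of $Z^\star$ covers $k'$, and we buy it. All visited nodes then survive Step 1. The counter $r$ never decreases, so after buying $(y,u)$ we make further purchases only at indices greater than $b(y)$. No link is bought twice, and the length is at most $P(M^\star)+P(Z^\star)=p^\star$. ∎

**Lemma 8.** *If the path in Step 3 has length $\lambda$, then Algorithm 3 returns a feasible set of cost at most $(1+1/h)\lambda$.*

*Proof.* Let $z^i$ be an optimal solution of the program on the $i$th arc. The sets $Y_i=V_{k_i}\setminus V_{k_{i-1}}$ partition the vertices. An edge $e$ with ends in $Y_i$ and $Y_{i'}$, where $i\le i'$, crosses $k_i,\dots,k_{i'-1}$. By (C2), $z^i_e=z_e^{i+1}=\dots=z_e^{i'}$. Call this common value $z_e$.

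The vector $z$ satisfies (C1) at every vertex and equals 1 on every $T_i$. Its cost $P(z)$ is the sum of the optima of the programs, so $P(z)+P(Z)\le\lambda$.

Let $k_{i-1}<j<k_i$. A link covering $j$ has its head in $Y_1\cup\dots\cup Y_i$ and its tail in $Y_i\cup\dots\cup Y_s$. Hence $z$ agrees with $z^i$ on that link, and $z$ satisfies (C3) at $j$.

By Birkhoff's theorem, a doubly stochastic matrix is a convex combination of permutation matrices [19]. So $z$ is a convex combination of cycle covers, each of which contains $\bigcup_iT_i$. Step 4 therefore succeeds, with $P(M)\le P(z)$.

The vector $z/h$ is a fractional solution of the covering problem in Step 5. Each link covers an interval of indices, so the constraint matrix has consecutive ones in each column. Such a matrix is totally unimodular, and the covering program has an integral optimum [19]. Thus $P(Z')\le P(z)/h$. The total cost is at most $\lambda+P(z)/h\le(1+1/h)\lambda$.

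It remains to check feasibility. The cycle cover $M$ gives condition b), and $Z'$ covers every index other than the $k_i$. Let $1\le k_i\le\ell$. If $T_i\ne\emptyset$, then $M$ crosses $k_i$. It therefore enters $V_{k_i}$ and contains a link covering $k_i$. If $T_i=\emptyset$, then $r_i\ge k_i\ge 1$ by Step 1. The last link $(y,u)$ bought up to that node satisfies $a(u)\le k_i\le r_i=b(y)$, so it covers $k_i$. Condition a) follows. ∎

*Proof of Theorem 2(ii).* Lemmas 7 and 8 give the ratio. The digraph built in Steps 1 and 2 has $(n+m+p)^{O(h)}$ nodes and arcs, and each arc length comes from a linear program of polynomial size. Step 4 is a minimum cost bipartite matching problem, and Step 5 is a linear program with integral vertices. ∎

## VI. Illustrative Example

Take two states, with a self-loop at $x_1$ and an edge $x_1\to x_2$. Let $u_i$ actuate and $y_i$ sense $x_i$, for $i=1,2$. The links are $e=(y_2,u_2)$, $f=(y_1,u_1)$ and $f'=(y_2,u_1)$, with costs 2, 2 and 3. The DAG is the line graph $c_1\prec c_2$, and there is no perfect matching.

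The cheapest set satisfying a) is $\{f'\}$, and the cheapest set satisfying b) is $\{e\}$. The algorithm of [1] returns their union, of cost 5.

Now consider the block $(\emptyset,Q)$. For brevity set the nonzero entries of $B$ and $C$ to 1. Then
$$\Delta(Q,E)=(A_{11}+\kappa_f)\kappa_e-A_{21}\kappa_{f'},\qquad \Phi_E(\{c_1\})=-(A_{11}+\kappa_f)(1+\eta_f).$$
The term $X=\{c_1\}$ in (3) is zero, and (2) gives
$$\Psi_E=(1+\eta_e)(1+\eta_f)\big[A_{21}\kappa_{f'}(1+\eta_{f'})-(A_{11}+\kappa_f)\,\kappa_e\,\eta_{f'}\big].$$
The monomial $A_{11}\kappa_e$, which represents the cheap but infeasible set $\{e\}$, has cancelled. The cheapest surviving monomial is $A_{21}\kappa_{f'}$, of cost 3.

The other two blocks, $(\emptyset,\{c_1\})$ and $(\{c_1\},Q)$, cost 2 each. Algorithm 1 therefore returns the optimal solution $\{f'\}$, of cost $\min\{3,2+2\}=3$.

## VII. Conclusion and Future Work

For nonnegative costs, the factor 2 of [1] on line graph systems can be lowered to $1+\varepsilon$ deterministically. With randomization, every class of bounded width admits a fully polynomial approximation scheme, and an exact polynomial time algorithm when the costs are polynomially bounded integers. With a perfect matching, bounded width systems are solvable exactly in deterministic polynomial time. These running times are larger than the $O(n^3)$ bound of [1], and we have not tried to optimize them.

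Two questions remain open. The first is whether line graph systems without a perfect matching can be solved exactly in polynomial time without randomization, or with costs encoded in binary. The second is whether the factor $N^{O(1)}$ can be replaced by a function of the width alone.
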